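# Sharp growth rates for the error of the shifted LP-relaxation in mixed-integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** For pure integer recourse with a totally unimodular matrix, Romeijnders, van der Vlerk and Klein Haneveld bounded the error of the shifted LP-relaxation by a quantity $\mathcal E$ that depends on the total variations of the conditional densities of the random right-hand side. We extend this bound to complete and sufficiently expensive mixed-integer recourse with $m$ inequality constraints and any integer matrix whose subdeterminants are at most $D$ in absolute value. The approximation overestimates by at most $D^2\mathcal E$, and this factor is exact. It underestimates by at most $O(\min\{m^5D^3,m^2D^4\})\,\mathcal E$, and examples reach $\Omega(D^3+m^2D^2)\,\mathcal E$. Hence the worst-case factor has order exactly $D^3$ for fixed $m$, and exactly $m^2$ for fixed $D$. If the first-stage feasible set is convex, the optimality gap of the ordinary LP-relaxation's solution obeys an upper bound of the same order.

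**Keywords** Periodic functions · Total variation · Mixed-integer recourse · Convex approximations · Subdeterminants

**Mathematics Subject Classification** 90C15 · 90C11

## 1 Introduction

Let $W$ be an integer matrix with $m$ rows, and let $\omega$ be a random vector in $\mathbb R^m$ with probability density function (pdf) $f$. We study the recourse function
$$
Q(z)=\mathbb E[v(\omega-z)],\qquad v(s)=\inf\{qy: Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},
$$
under the following standing assumptions.

- (A1) The recourse is complete and sufficiently expensive, that is, $v$ is finite on $\mathbb R^m$.
- (A2) $\mathbb E\|\omega\|_1<\infty$.
- (A3) The conditional pdf of each $\omega_i$, given the other components $\omega_{(i)}$, has finite total variation $V_i:=|\Delta|f_i(\cdot|\omega_{(i)})$.

By (A1), $\Lambda:=\{\lambda\ge0:\lambda W\le q\}$ is a non-empty polytope. Put $\lambda_i^*:=\max_{\lambda\in\Lambda}\lambda_i$ and
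$$
\mathcal E:=\frac12\sum_{i=1}^m\lambda_i^*\,\mathbb E[h(V_i)],\qquad
h(x):=\begin{cases}x/8,&0\le x\le4,\\ 1-2/x,&x\ge4.\end{cases}
$$

Since $Q$ is generally non-convex, it is often replaced by a convex function. Romeijnders, van der Vlerk and Klein Haneveld [9, Theorems 6 and 7] introduce the *shifted LP-relaxation* $\tilde Q$ for totally unimodular (TU) $W$ and $n_3=0$. They prove that $\|Q-\tilde Q\|_\infty\le\mathcal E$, and that no convex approximation has a better worst-case bound.

Romeijnders et al. [8] define $\tilde Q$ for general mixed-integer recourse, equality constraints included. They bound its error by an unspecified constant times $\sum_i\mathbb E[V_i]$, and [11] gives a similar bound for generalized $\alpha$-approximations. Van Beesten and Romeijnders [10] show that the constant can be taken linear in $\|q\|_1$, with a coefficient that is a sum over all dual feasible bases. Other work uses derivatives of the density for simple integer recourse [12], or bounds the error in terms of a given residual on a box [6]. These results do not say how fast the error grows once total unimodularity is dropped.

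We answer this question in terms of $m$ and an integer $D\ge1$ that bounds the absolute values of all subdeterminants of $W$. Theorem 2 states that
$$
-\frac D2\sum_{i=1}^m\lambda_i^*\,\mathbb E[h(DV_i)]\ \le\ Q(z)-\tilde Q(z)\ \le\ \gamma\,\mathcal E,\qquad
\gamma:=\min\{80000\,m^5D^3,\ 600\,m^2D^4\}. \tag{1}
$$
Neither side involves the number of recourse variables or of bases. For $D=1$ the left side is the bound of [9], now with continuous variables allowed, and it is attained for every $D$. Theorem 3 shows that the exponents in $D^3$ and $m^2$ cannot be lowered. The numerical constants in $\gamma$ are not optimized, and for pure integer TU models the upper bound of [9] remains the better one.

The paper has the following structure. Section 2 derives total variation bounds for families of periodic functions with different periods. Section 3 estimates how far $v$ lies above its Gomory relaxations. Section 4 combines these results and gives the matching examples, and Sect. 5 concludes.

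## 2 Total variation bounds

For $c\in\mathbb R^m_+$ write $\tau(c):=\sum_i c_i\,\mathbb E[\min\{V_i,4\}]$, and let $\tau:=\tau(\lambda^*)$. Then $\tau\le16\mathcal E$. These quantities do not change when $\omega$ is translated. We use that a one-dimensional pdf $f$ with total variation $V$ satisfies
$$
f\le V/2,\qquad \int|f(x+t)-f(x)|\,dx\le\min\{2,|t|V\}. \tag{2}
$$

### 2.1 Periodic functions with different periods

**Definition 1** A *$p$-family* is a finite collection of Borel functions $g_k(s)=\lambda^ks+\varphi_k(s)$ on $\mathbb R^m$ such that $0\le\lambda^k\le\lambda^*$, $g_k$ is non-decreasing in every coordinate, and $\varphi_k$ has period $p_k\le p$ in every coordinate.

Each $\varphi_k$ is then bounded. Let $P_i$ denote averaging over one period in coordinate $i$, and let $\nu_k:=P_1\cdots P_m\varphi_k$ be the mean value. We compare
$$
g:=\max_k g_k\qquad\text{with}\qquad \ell:=\max_k\ell_k,\quad \ell_k(s):=\lambda^ks+\nu_k .
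$$

**Lemma 1** *Let $m=1$. Define $\eta(L):=L(p-L)/2$ for $L\le p/2$ and $\eta(L):=p^2/8$ for $L\ge p/2$. For every $p$-family and all $a<b$,*
$$
\int_a^b(\ell-g)\le c\,\eta(b-a),
$$
*where $c$ is the left derivative of $\ell$ at $b$.*

*Proof* Replacing periods by multiples, we may assume that $p/2<p_k\le p$. The function $t\mapsto\int_x^{x+t}(g_k-\ell_k)+\lambda^kt^2/2$ is convex, and the integral vanishes at $t=0$ and $t=p_k$. So the integral is at most $\lambda^kt(p_k-t)/2$ in between. Applying this to the complement of an interval $I$ within one period gives
$$
\int_I(\ell_k-g_k)\le\lambda^k|I|(p-|I|)/2\qquad\text{if }|I|\le p_k. \tag{3}
$$

Put $L=b-a$. We use $\ell-g\le(\ell-\ell_k)+(\ell_k-g_k)$ and induction on $\lceil 2L/p\rceil$. If $L\le p/2$, take $k$ with $\ell_k(a)=\ell(a)$. By (3), the integral is at most $(c-\lambda^k)L^2/2+\lambda^k\eta(L)\le c\,\eta(L)$.

If $L>p/2$, take $k$ with $\ell_k=\ell$ at $b-p/2$. In case $L\le p_k$, the integral is at most
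$$
\tfrac12\lambda^k(L-p/2)^2+(c-\lambda^k)p^2/8+\tfrac12\lambda^kL(p-L)=cp^2/8 .
$$
In case $L>p_k$, let $c'$ be the left derivative of $\ell$ at $b-p_k$. Over $[b-p_k,b]$, the integral of $\ell_k-g_k$ is zero, and that of $\ell-\ell_k$ is at most $(\lambda^k-c')p^2/8+(c-\lambda^k)p^2/8$. By induction, $[a,b-p_k]$ contributes at most $c'p^2/8$. □

**Theorem 1** *For every $p$-family on $\mathbb R^m$,*
$$
\mathbb E[\ell(\omega)-g(\omega)]\le\frac p2\sum_{i=1}^m\lambda_i^*\,\mathbb E[h(pV_i)] .
$$

*Proof* First let $m=1$, and let $f$ be a step function with total variation $V$. Horizontal slicing gives $f=\sum_rc_r\mathbb 1_{I_r}$ almost everywhere, with intervals $I_r$, $c_r>0$, $\sum_r c_r\le V/2$ and $\sum_r c_r|I_r|=1$. Since $\eta$ is concave and $\eta(0)=0$, Lemma 1 and Jensen's inequality yield
$$
\mathbb E[\ell(\omega)-g(\omega)]\le\lambda^*\frac V2\,\eta(2/V)=\lambda^*\frac p2\,h(pV).
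$$
A general $f$ is an $L^1$-limit of step densities of variation at most $V+o(1)$: average on a fine grid, truncate and normalize. As $\ell-g$ is bounded, the inequality passes to the limit.

For general $m$, put $g^i(s):=\max_k\{\lambda^ks+P_1\cdots P_i\varphi_k(s)\}$, so that $g^0=g$ and $g^m=\ell$. For fixed $s_{(i)}$, the functions in the maximum defining $g^{i-1}$ form a $p$-family in $s_i$, and the corresponding function $\ell$ is $g^i$. Apply the one-dimensional result conditionally on $\omega_{(i)}$ and sum over $i$. □

### 2.2 Selection from a noisy observation

For the opposite inequality we select a member of the family after observing $\omega$ with noise. Let $\xi$ be independent of $\omega$, with independent components that have Bohman's density [2]
$$
\frac{8\cos^2(\pi x)}{\pi^2(1-4x^2)^2}.
$$
This is the squared Fourier transform of $\sqrt2\cos(\pi\theta)\mathbb 1_{\{|\theta|\le1/2\}}$. Hence $\xi_i$ is symmetric, its variance is $1/4$ by Plancherel's identity, and $\mathbb E e^{2\pi\mathrm i\theta\xi_i}=0$ for $|\theta|\ge1$. By the last property, $p\xi_i$ is uniform modulo $p'$ for every $0<p'\le p$.

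**Proposition 1** *Consider a $p$-family with $p\ge1$, and let the index $K=k(\omega+p\xi)$ be any Borel function of $\omega+p\xi$. Then*
$$
|\mathbb E[\varphi_K(\omega)-\nu_K]|\le p^2\tau/4 .
$$

*Proof* Monotonicity of $g_k$ gives $\varphi_k(s-te_i)-t\lambda_i^*\le\varphi_k(s)\le\varphi_k(s+te_i)+t\lambda_i^*$ for $t\ge0$. Averaging over $t\in[0,p_k]$ shows that $|\varphi_k-P_i\varphi_k|\le p\lambda_i^*/2$. So the functions $\chi_{k,i}:=P_1\cdots P_{i-1}(\varphi_k-P_i\varphi_k)$ satisfy
$$
\sum_i\chi_{k,i}=\varphi_k-\nu_k,\qquad P_i\chi_{k,i}=0,\qquad|\chi_{k,i}|\le p\lambda_i^*/2 .
$$
Substituting $y=\omega+p\xi$, we obtain
$$
\mathbb E[\chi_{K,i}(\omega)]=\int\mathbb E_\xi\Big[\chi_{k(y),i}(y-p\xi)\big(f(y-p\xi)-f(y-p\xi+p\xi_ie_i)\big)\Big]dy .
$$
The subtracted term contributes nothing, because its density factor does not depend on $\xi_i$ and the other factor has mean zero in $\xi_i$. By (2), Jensen's inequality and $\mathbb E|\xi_i|\le1/2$, the right side is at most $\frac p2\lambda_i^*\,\mathbb E[\min\{2,pV_i/2\}]$ in absolute value. Sum over $i$ and use $p\ge1$. □

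### 2.3 Convex functions

We measure the curvature of a convex function $g$ at scale $R$ by
$$
\kappa_Rg(s):=\max_{\|t\|_\infty\le R}\{g(s+t)+g(s-t)-2g(s)\}.
$$

**Lemma 2** *Let $g$ be a maximum of finitely many affine functions with gradients in $\prod_i[0,c_i]$.*

*(i) Let $Z$ be independent of $\omega$, with independent symmetric components whose standard deviations $\sigma_i$ lie in $\{0\}\cup[1/2,\infty)$. Then*
$$
0\le\mathbb E[g(\omega+Z)-g(\omega)]\le\tfrac14\sum_i\sigma_i^2c_i\,\mathbb E[\min\{V_i,4\}].
$$

*(ii) For $R\ge1/2$, we have $\sum_i\mathbb E[g(\omega+Re_i)+g(\omega-Re_i)-2g(\omega)]\le R^2\tau(c)/2$.*

*(iii) For $R\ge1/2$, we have $\mathbb E[\kappa_Rg(\omega)]\le mR^2\tau(c)/2$.*

*Proof* (i) Add the components of $Z$ one at a time, as in Lindeberg's method. On a line in direction $e_i$, $g$ is an affine function plus a non-negative combination of functions $(x-a)^+$, with total weight at most $c_i$. By symmetry, $\mathbb E(x+Z_i)^+-x^+=\mathbb E(Z_i-|x|)^+$. This function of $x$ lies in $[0,\sigma_i/2]$ and has integral $\sigma_i^2/2$. By (2), step $i$ therefore adds at most $c_i\mathbb E[\min\{\sigma_i/2,\sigma_i^2V_i/4\}]$. Finally, $\sigma_i/2\le\sigma_i^2$.

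(ii) Apply (i) with $Z=\pm Re_i$.

(iii) The function $G(t)=g(s+t)+g(s-t)-2g(s)$ is convex and even. So $G(t)\le m^{-1}\sum_iG(mRe_i)$ for $\|t\|_\infty\le R$, and (ii) applies. □

## 3 Gomory relaxations

Add continuous slack variables of cost zero, and write $A=(W,-I)$ with columns $A_j$. The subdeterminants of $A$ are again bounded by $D$. For a basis $B$ let $d_B:=|\det A_B|$ and $\mathcal L_B:=A_B\mathbb Z^m\supseteq d_B\mathbb Z^m$. By Cramer's rule,
$$
\text{every entry of }A_B^{-1}A\text{ has absolute value at most }D/d_B. \tag{4}
$$
Vectors indexed by a basis are padded with zeros when needed.

The LP-relaxation of $v$ is $v_{LP}(s)=\max_{\lambda\in\Lambda}\lambda s$. A basis $B$ is *dual feasible* if $\lambda^B:=q_BA_B^{-1}\in\Lambda$, and *optimal at $s$* if also $A_B^{-1}s\ge0$. For dual feasible $B$, put $\bar q:=q-\lambda^BA\ge0$ and
$$
\beta_B(s):=v_{LP}(s)-\lambda^Bs=\min\{\bar qx:Ax=s,\ x\ge0\}.
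$$
This function is convex and non-negative, and it vanishes where $B$ is optimal. The Gomory relaxation [4, 8] is $v_B(s):=\lambda^Bs+\psi_B(s)$, where
$$
\psi_B(s):=\min\{\bar qy: Ay=s,\ y_j\ge0\ (j\notin B),\ y_j\in\mathbb Z\ (j\le n_2)\}. \tag{5}
$$
Non-basic variables can be reduced modulo $d_B$, so the minimum is attained and $\psi_B$ is lower semicontinuous. Clearly $v_B\le v$, and $\psi_B$ is $\mathcal L_B$-periodic. Increasing a slack variable shows that $v_B$ is non-decreasing. Thus the functions $v_B$ form a $D$-family.

### 3.1 Rounding

It is known that $v=v_B$ deep inside the cone where $B$ is optimal [4, 8]. We need estimates that hold everywhere. They start from Gomory's pigeonhole argument.

**Lemma 3** *Let $C$ be a basis and $y$ a real vector. There is $y^0\ge0$ such that $y-y^0$ is integer, $A(y-y^0)\in\mathcal L_C$, $\sum_j\lfloor y^0_j\rfloor<d_C$, and $y^0_j\le y_j$ whenever $y_j\ge0$.*

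*Proof* Reduce every component modulo $d_C$. Among any $d_C$ columns, repetitions allowed, a non-empty subcollection has its sum in $\mathcal L_C$, because $\mathbb Z^m/\mathcal L_C$ has order $d_C$. Remove such subcollections as long as $\sum_j\lfloor y_j^0\rfloor\ge d_C$. □

Part (i) of the next lemma reserves a margin on the columns of a basis to absorb rounding errors. This device comes from work on diagonal Frobenius numbers [1, 5]. Here we also keep track of its cost.

**Lemma 4** *Let $B$ be dual feasible, $s\in\mathbb R^m$ and $N:=2mD$. Then*

*(i) $v(s)\le v_B(s)+\beta_B\big(s-N\sum_{j\in C}A_j\big)+2N\sum_{j\in C}\bar q_j$ for every basis $C$;*

*(ii) $v(s)\le v_B(s)+2\max\{\beta_B(s+Au):\|u\|_1\le4mD\}$.*

*Proof* Take an optimal $y$ in (5). Fixing its integer variables and the signs of its continuous variables leaves a linear program. So we may assume that at most $m$ continuous variables are non-zero. Lemma 3 gives $y^0\ge0$, satisfying the integrality restrictions, with
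$$
s-Ay^0\in\mathcal L_C,\qquad\bar qy^0\le\psi_B(s),\qquad\|y^0\|_1\le m+d_C-1\le md_C. \tag{6}
$$

(i) Let $x$ be a basic optimal LP solution at $s-N\sum_{j\in C}A_j$. Round its components down to multiples of $d_C$ to obtain $\hat x$. The vector
$$
b:=A_C^{-1}(s-Ay^0-A\hat x)=N\mathbf 1+A_C^{-1}A(x-\hat x-y^0)
$$
is integer. Since $\|x-\hat x-y^0\|_1\le2md_C$, (4) gives $0\le b\le2N\mathbf 1$. Hence $y^0+\hat x+b$ is feasible for $v(s)$, and its reduced cost gives (i).

(ii) Use (6) with $C=B$, and let $B'$ be optimal at $s':=s-Ay^0\in\mathcal L_B$. Apply Lemma 3 to $A_B^{-1}s'$ and the basis $B'$. This gives an integer $y^1\ge0$, supported on $B$, with $\|y^1\|_1<d_{B'}$ and $s'':=s'-Ay^1\in\mathcal L_{B'}$. By (4), the integer vector $b:=A_{B'}^{-1}s''$ satisfies $b\ge-D\mathbf 1$. Write $b=2Dn+r$, with integer $n\ge-\mathbf 1$ and $0\le r_j<2D$.

Let $x$ be a basic optimal LP solution at $A_{B'}n$. Its basis determinant has a multiple $k\in[D,2D]$, so $kx$ is integer. Moreover $b-kn\ge0$: use $k\ge D$ where $n_j=-1$, and $k\le2D$ elsewhere. Thus $y^2:=b-kn+kx$ is non-negative and integer, with $Ay^2=s''$. Putting $t:=A_{B'}r$, we have
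$$
qy^2=\lambda^{B'}s''+k\beta_{B'}(A_{B'}n)\le\lambda^{B'}s''+2D\beta_{B'}(A_{B'}n)=v_{LP}(s''-t)+\lambda^{B'}t .
$$
Since $(\lambda^{B'}-\lambda^B)s'\ge0$, it follows that
$$
\bar qy^2\le\beta_B(s''-t)+(\lambda^{B'}-\lambda^B)t\le\beta_B(s''-t)+\beta_B(s'+t).
$$
Both arguments have the form $s+Au$ with $\|u\|_1\le mD+D+2mD\le 4mD$. Finally, $y^0+y^1+y^2$ is feasible for $v(s)$, and $\bar qy^1=0$. □

### 3.2 The expected cost of rounding

We first bound the error term in Lemma 4 (ii). As in the sensitivity theorems of [3], the tool is a sign-conforming decomposition, which we apply in the dual space.

**Lemma 5** *If $B$ is optimal at $s$ and $\|u\|_1\le r$, then*
$$
\beta_B(s+Au)\le\sum_{i=1}^m\big(v_{LP}(s+rDe_i)+v_{LP}(s-rDe_i)-2v_{LP}(s)\big).
$$

*Proof* Let $\mu\in\Lambda$ attain $v_{LP}(s+Au)$. Every vector of a subspace is a sum of vectors of minimal support in that subspace that conform to it in sign [7]. Apply this to $(\mu-\lambda^B)A$ in the row space of $A$. We get $\mu-\lambda^B=\sum_ka^k$, where each $a^k$ is orthogonal to $m-1$ independent columns, and $\lambda^B$ plus any partial sum belongs to $\Lambda$.

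Each $a^k$ is a multiple of a non-zero integer vector of cofactors, so $|a^kA_j|\le D\|a^k\|_\infty$ for all $j$. Assign to each $k$ one pair $(i,\epsilon)$ with $\epsilon=\pm1$ and $\epsilon a_i^k=\|a^k\|_\infty$. For the indices assigned to a given pair,
$$
\sum_k a^k(s+Au)\le\sum_k a^k(s+\epsilon rDe_i)\le\beta_B(s+\epsilon rDe_i).
$$
Sum over the $2m$ pairs. □

This lemma leads to the order $m^2D^4$. To reach $D^3$ we use the freedom to choose $C$ in Lemma 4 (i). For $M\ge1$ define
$$
\pi_j(s):=v_{LP}(s-MA_j)+Mq_j-v_{LP}(s),\qquad\Pi_M(s):=\min_{C\text{ basis}}\ \max_{j\in C}\pi_j(s).
$$
So $\pi_j(s)$ is the cost of imposing $x_j\ge M$ in the LP. If $B$ is optimal at $s$, then $\pi_j(s)=\beta_B(s-MA_j)+M\bar q_j$.

The key observation is that columns much longer than $\sqrt D$ are nearly parallel. We deduce that wherever $\Pi_M$ is large, either $v_{LP}$ or an auxiliary value function without the long columns has a strong kink nearby.

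**Lemma 6** $\mathbb E[\Pi_M(\omega)]\le297\,mM^2D\,\tau$.

*Proof* Let $w$ be the largest absolute entry of $A$, attained in position $(i_0,j_0)$, and put $H:=D/w\ge1$. Let $u:=A_{j_0}/A_{i_0j_0}$ and $\alpha_j:=A_{i_0j}$. The bound on $2\times2$ subdeterminants gives
$$
A_j=\alpha_ju+r_j,\qquad\|u\|_\infty=1,\quad|\alpha_j|\le w,\quad\|r_j\|_\infty\le H. \tag{7}
$$
Let $k^*$ be the least $k\ge0$ with $2^kH\ge\sqrt D$. For $0\le k\le k^*$ put $L_k:=6w2^{-k}$ and $g_k(s):=\max_{\mu\in\Lambda_k}\mu s$, where
$$
\Lambda_k:=\{\mu:\ 0\le\mu\le2\lambda^*,\ \ \mu A_j\le q_j\text{ whenever }|\alpha_j|\le2^kH\}\supseteq\Lambda .
$$
We claim that, for all $s$,
$$
\Pi_M(s)\le2\kappa_{3M\sqrt D}\,v_{LP}(s)+\sum_{k=0}^{k^*}\frac{6H}{L_k}\,\kappa_{2ML_k}g_k(s). \tag{8}
$$
We have $L_k\ge3$ and $\sum_kHL_k\le12D$. So by Lemma 2 (iii), the right side of (8) has expectation at most $9mM^2D\tau+24mM^2\tau\sum_kHL_k\le297mM^2D\tau$. It remains to prove (8), and by homogeneity we may take $M=1$.

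Fix $s$, an optimal basis $B$ and its solution $x$. Write $\lambda=\lambda^B$, $\beta=\beta_B$ and $\delta=\Pi_1(s)$. We may assume that $\delta$ exceeds the first term on the right of (8), so that
$$
\beta(s+t)<\delta/2\qquad\text{for }\|t\|_\infty\le3\sqrt D. \tag{9}
$$
The columns with $\pi_j(s)<\delta$ contain no basis. Hence they are all orthogonal to some $a$ with $\|a\|_1=1$. If $w\le3\sqrt D$, then (9) would put all of $B$ among these columns. So $w>3\sqrt D$, which gives $H<\sqrt D/3$ and $2^{k^*}H<2\sqrt D$.

Call $j$ *short* if $|\alpha_j|\le2^{k^*}H$, and *long* otherwise. Short columns have norm at most $3\sqrt D$, so by (9),
$$
j\text{ short and }aA_j\ne0\quad\Longrightarrow\quad\bar q_j>\delta/2. \tag{10}
$$
In particular, $a$ is orthogonal to all short basic columns.

*Step 1: $\sum_{l\text{ long}}x_l|\alpha_l|<2w$.* Suppose not, and let $j\in B$. Scaling the vector $(x_l\operatorname{sgn}\alpha_l)_{l\text{ long}}$, we find $\theta$ with $|\theta|\le x$, $\sum_l\theta_l\alpha_l=2\alpha_j$ and $\|\theta\|_1\le2w/\sqrt D$. By (7), $t:=2A_j-A\theta$ has norm at most $2H+2\sqrt D\le3\sqrt D$. Also $\beta(s-A\theta)=0$, since $x-\theta\ge0$ is supported on $B$. Thus
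$$
\pi_j(s)=\beta(s-A_j)\le\tfrac12\beta(s-A\theta)+\tfrac12\beta(s-t)<\delta
$$
for all $j\in B$, a contradiction.

*Step 2: there are $k\le k^*$ and a non-negative combination $s^0$ of basic columns with $|\alpha_l|\le2^kH$ such that*
$$
\|s-s^0\|_\infty\le L_k,\qquad|au|\le2^{1-k}. \tag{11}
$$
Put
$$
S_k:=\sum_{|\alpha_l|>2^kH}x_l\alpha_l,\qquad B_k:=\{l\in B:2^{k-1}H<|\alpha_l|\le2^kH\}.
$$
Changing the signs of $u$ and all $\alpha_l$ if necessary, assume that $S_{k^*}\ge0$. Start at $k=k^*$. Decrease $k$ by one as long as $k\ge1$, all $\alpha_l$ with $l\in B_k$ are negative, and $S_{k-1}\ge0$. By Step 1, the final $k$ satisfies
$$
0\le S_k\le2w,\qquad\sum_{|\alpha_l|>2^kH}x_l|\alpha_l|\le2w+S_{k^*}-S_k\le4w-S_k .
$$

If $k=0$, take $s^0:=\sum_{|\alpha_l|\le H}x_lA_l$. Then (7) gives $\|s-s^0\|_\infty\le S_0+(4w-S_0)\le L_0$, and $|au|\le1$.

If $k\ge1$, then either $B_k$ contains an index with $\alpha_l>0$, or all these $\alpha_l$ are negative and $\sum_{l\in B_k}x_l|\alpha_l|>S_k$. In both cases $B_k\neq\emptyset$, and there is $\theta\ge-x$, supported on $B_k$, with $\theta_l\alpha_l\ge0$ and $\sum_l\theta_l\alpha_l=S_k$. Take $s^0:=\sum_{|\alpha_l|\le2^kH}(x_l+\theta_l)A_l$. The multiples of $u$ in $s-s^0$ cancel, so
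$$
\|s-s^0\|_\infty\le H\Big(\frac{4w-S_k}{2^kH}+\frac{S_k}{2^{k-1}H}\Big)\le L_k .
$$
For $l\in B_k$ we have $aA_l=0$, and hence $|au|\le H/|\alpha_l|\le2^{1-k}$. This proves (11).

*Step 3: $g_k$ has a kink at $s^0$.* Let $\sigma:=\delta/(6H)$ and $\lambda^\pm:=\lambda\pm\sigma a$. If $|\alpha_j|\le2^kH$, then $|aA_j|\le3H$ by (7) and (11), and so $\sigma|aA_j|\le\bar q_j$ by (10). This covers the slack columns, for which it reads $\sigma|a_i|\le\lambda_i$. Therefore $\lambda^\pm\in\Lambda_k$. Both vectors attain $g_k(s^0)$, since $\lambda^\pm A_l=q_l$ for every column used in $s^0$.

Let $\mu\in\Lambda_k$ attain $g_k(s)$. Choose $\lambda'\in\{\lambda^+,\lambda^-\}$ with $\rho:=\|\mu-\lambda'\|_1\ge\sigma$. Then $(\mu-\lambda')s\le(\mu-\lambda')(s-s^0)\le L_k\rho$. Choose $t$ with $\|t\|_\infty\le2L_k$ and $(\mu-\lambda')t=2L_k\rho$. We obtain
$$
\kappa_{2L_k}g_k(s)\ge\mu(s+t)+\lambda'(s-t)-2\mu s\ge L_k\rho\ge\frac{L_k\delta}{6H},
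$$
which proves (8). □

**Proposition 2** *There is a continuous function $\Phi$ such that, for all $s,t\in\mathbb R^m$ and every $B$ optimal at $s$,*
$$
v(s+t)\le v_B(s+t)+\beta_B(s+2t)+\Phi(s), \tag{12}
$$
*and $\mathbb E[\Phi(\omega-z)]\le\min\{4752\,m^5D^3,\ 32\,m^2D^4\}\,\tau$ for all $z$.*

*Proof* Let $M:=2mN=4m^2D$. Apply Lemma 4 (i) at $s+t$, with $C$ attaining $\Pi_M(s)$. By convexity of $\beta_B$, its error term is at most
$$
\tfrac12\beta_B(s+2t)+\frac1{m}\sum_{j\in C}\Big(\tfrac12\beta_B(s-MA_j)+M\bar q_j\Big)\le\beta_B(s+2t)+\Pi_M(s).
$$
Likewise, the error term in Lemma 4 (ii) is at most $\beta_B(s+2t)+\max_{\|u\|_1\le8mD}\beta_B(s+Au)$. Let $\Phi$ be the minimum of $\Pi_M$ and the right side in Lemma 5 with $r=8mD$. The bounds on its expectation follow from Lemma 6 and Lemma 2 (ii). □

## 4 Approximations of two-stage mixed-integer recourse models

### 4.1 Error bounds for the shifted LP-relaxation

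**Definition 2** [8] Let $\Gamma_B$ be the mean value of $\psi_B$. The *shifted LP-relaxation* of $Q$ is the convex function
$$
\tilde Q(z):=\mathbb E[\tilde v(\omega-z)],\qquad\tilde v(s):=\max_{B\text{ dual feasible}}\{\lambda^Bs+\Gamma_B\}.
$$

For pure integer TU models, $\psi_B(s)=\lambda^B(\lceil s\rceil-s)$. Then $\tilde v(s)=v_{LP}(s+\frac12\mathbf 1)$, which is the approximation of [9].

**Theorem 2** *Assume (A1)–(A3), and let $W$ be an integer matrix with $m$ rows whose subdeterminants are at most $D$ in absolute value. Then, for every $z\in\mathbb R^m$ and with $\gamma$ as in (1),*
$$
\tilde Q(z)-Q(z)\le\frac D2\sum_{i=1}^m\lambda_i^*\,\mathbb E[h(DV_i)]\le D^2\mathcal E, \tag{13}
$$
$$
Q(z)-\tilde Q(z)\le\gamma\,\mathcal E. \tag{14}
$$

*Proof* By translation we may take $z=0$. The functions $v_B$ form a $D$-family and $v\ge\max_Bv_B$, so Theorem 1 gives the first inequality in (13). The second holds because $h$ is concave and $h(0)=0$.

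Let $B(s)$ be the first basis, in a fixed order, that is optimal at $s$. Apply (12) with $s=\omega+D\xi$, $t=-D\xi$ and $B=B(s)$. By Proposition 1,
$$
\mathbb E[v_B(\omega)]\le\mathbb E[\lambda^B\omega+\Gamma_B]+D^2\tau/4\le\tilde Q(0)+D^2\tau/4 .
$$
Next,
$$
\beta_B(s+2t)\le\beta_B(s+2t)+\beta_B(s-2t)=v_{LP}(\omega-D\xi)+v_{LP}(\omega+3D\xi)-2v_{LP}(\omega+D\xi).
$$
By symmetry of $\xi$ and Lemma 2 (i), this has expectation at most $9D^2\tau/16$. Conditioning on $\xi$, we bound $\mathbb E[\Phi(s)]$ by Proposition 2. Altogether,
$$
Q(0)-\tilde Q(0)\le\min\{4753\,m^5D^3,\ 33\,m^2D^4\}\,\tau,
$$
and $\tau\le16\mathcal E$ gives (14). □

The same estimates apply to decisions obtained from the ordinary LP-relaxation $Q_{LP}(z):=\mathbb E[v_{LP}(\omega-z)]$, although $Q-Q_{LP}$ need not vanish with $\mathcal E$. Finding these decisions does not require any $\Gamma_B$.

**Corollary 1** *In the setting of Theorem 2, let $x^*$ minimize $cx+Q_{LP}(Tx)$ over a convex set $X$. Then*
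$$
cx^*+Q(Tx^*)\le\inf_{x\in X}\{cx+Q(Tx)\}+(2\gamma+D^2)\,\mathcal E .
$$

*Proof* Put $z^*=Tx^*$, $B=B(\omega-z^*)$ and $F(z):=\mathbb E[\lambda^B(\omega-z)+\Gamma_B]\le\tilde Q(z)$. Since $\omega$ has a density, $Q_{LP}$ is differentiable, and its gradient at $z^*$ is that of the affine function $F$. So $x^*$ also minimizes $cx+F(Tx)$ over $X$.

Since $v$ dominates every Gomory relaxation, $\tilde v(s)\le\mathbb E_\xi[v(s+D\xi)]$. Now (12) with $t=D\xi$ gives
$$
\tilde v(s)\le\lambda^{B(s)}s+\Gamma_{B(s)}+\mathbb E_\xi[v_{LP}(s+2D\xi)-v_{LP}(s)]+\Phi(s).
$$
Take $s=\omega-z^*$. Lemma 2 (i) and Proposition 2 yield $\tilde Q(z^*)\le F(z^*)+\gamma\mathcal E$. With (14) we find $cx^*+Q(z^*)\le cx+\tilde Q(Tx)+2\gamma\mathcal E$ for all $x\in X$, and (13) completes the proof. □

### 4.2 Worst-case examples

Let $K(m,D)$ be the smallest number such that $\|Q-\tilde Q\|_\infty\le K(m,D)\,\mathcal E$ for all models covered by Theorem 2.

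**Theorem 3** *Let $D\ge1$ and $m\ge1$ be integers.*

*(i) For every $b>0$ there is a pure integer model with one row and $|\Delta|f=b$ that attains the first bound in (13). The factor $D^2$ in (13) is best possible for every $m$.*

*(ii) $K(m,D)\ge8\binom D3$, even for pure integer models.*

*(iii) $K(m,D)\ge(m-1)^2D^2/36$.*

*Consequently, $K(m,D)=\Theta(D^3)$ for fixed $m$, and $K(m,D)=\Theta(m^2)$ for fixed $D$.*

*Proof* Adding rows $y_i\ge s_i$ with new variables of cost zero changes neither the error nor $\mathcal E$. So for (i) and (ii) we may take $m=1$. All errors are evaluated at $z=0$.

(i) Let $W=q=D$. Then $\lambda^*=1$, $v(s)=D\lceil s/D\rceil^+$ and $\tilde v(s)=(s+D/2)^+$. For $b\ge4/D$, the uniform pdf on $[D-2/b,D]$ gives $\tilde Q-Q=D/2-1/b=\frac D2h(Db)$.

The uniform pdf on $[D/2,kD]$, $k=1,2,\dots$, has variation $b_k=4/((2k-1)D)$ and gives $\tilde Q-Q=D^2b_k/16$. For mixtures of these densities, both the variation and the error are linear in the weights. So for every $b\le4/D$ we obtain the error $D^2b/16=\frac D2h(Db)=D^2\mathcal E$.

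(ii) Let $D\ge3$ and $W=q=(D-1,D)$. Then $\lambda^*=1$, and $\tilde v(s)=(s+1/2)^+$ because the two entries are coprime. For $s\ge0$, $v(s)$ is the smallest integer that is at least $s$ and lies in $\bigcup_{k\ge0}[k(D-1),kD]$. The gaps between these intervals have lengths $D-1,D-2,\dots,1$, and all lie in $[0,D^2]$. A gap of length $j$ contributes $\binom j2$ to the integral of $v-\tilde v$, and the remaining unit intervals contribute zero. For $\omega$ uniform on $[0,D^2]$ we thus have
$$
Q-\tilde Q=\binom D3D^{-2},\qquad\mathcal E=\tfrac18D^{-2}.
$$

(iii) Let $k:=m-1\ge1$ and
$$
v(s)=\min\Big\{y_0+D\sum_{l=1}^k(y_l+u_l):\ y_l+u_l\ge s_l\ \ (1\le l\le k),\quad y_0-D\sum_{l=1}^ku_l\ge s_m\Big\},
$$
with $y_1,\dots,y_k\in\mathbb Z_+$ and $y_0,u_1,\dots,u_k\in\mathbb R_+$. Dividing the last row by $D$ and multiplying the column of $y_0$ by $D$ gives a TU matrix. So all subdeterminants lie in $\{0,\pm1,\pm D\}$. Also $\Lambda=[0,D]^k\times[0,1]$.

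Let $\phi_l$ be the fractional part of $s_l$. Using $y_0\ge\frac12(s_m+D\sum_lu_l)$, we get
$$
v(s)\ge D\sum_{l\le k}s_l+\frac{s_m}2+D\sum_{l\le k}\min\{1-\phi_l,\phi_l/2\}, \tag{15}
$$
and each minimum has mean value $1/6$.

If $s_m$ stays bounded and $s_1,\dots,s_k$ are large, the maximum in $\tilde v$ is attained with $\lambda^B=(D,\dots,D,0)$ or $\lambda^B=(D,\dots,D,1)$. We bound $\Gamma_B$ using periodicity and $\psi_B(s)\le v(s)-\lambda^Bs$. In the first case this difference vanishes for $s_1,\dots,s_k\ge0$ and $s_m\le-Dk$, so $\Gamma_B=0$. In the second case it is at most $D\sum_{l\le k}\min\{1-\phi_l,\phi_l\}$ for $s\ge0$, so $\Gamma_B\le Dk/4$. Hence, for bounded $s_m$ and large $s_1,\dots,s_k$,
$$
\tilde v(s)\le D\sum_{l\le k}s_l+(s_m+Dk/4)^+. \tag{16}
$$

Let the components of $\omega$ be independent. Take $\omega_1,\dots,\omega_k$ uniform on $[L,2L]$ for a large integer $L$, and $\omega_m$ uniform on the interval of length $Dk/6$ centered at $-Dk/4$. By (15) and (16),
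$$
Q-\tilde Q\ge-\frac{Dk}8+\frac{Dk}6-\frac{Dk}{48}=\frac{Dk}{48},\qquad\text{whereas}\qquad\mathcal E\le\frac3{4Dk}+\frac{Dk}{8L}.
$$
Letting $L\to\infty$ proves (iii). The final statement follows from (i)–(iii) and Theorem 2. □

**Remark 1** With $D=1$, part (iii) shows that the two-sided bound of [9] fails for TU models with continuous variables. The correct factor for such models has order $m^2$.

**Remark 2** By [9, Theorem 7], for each $0<b\le4$ there is a pdf of variation $b$ for which $\mathbb E[\lceil\omega-z\rceil^+]$ has distance at least $b/16$ from every convex function. Rescaling to $W=q=D$ shows that no convex approximation has a worst-case factor below $D^2$.

## 5 Summary and conclusions

We have extended the total variation error bound for the shifted LP-relaxation from pure integer TU models to mixed-integer models with inequality constraints and an arbitrary integer matrix. Overestimation is governed by the periodic part of the value function, and its worst-case factor is exactly $D^2$. Underestimation also reflects the regions near the boundaries of the optimality cones. These raise the factor to order $D^3$ for fixed $m$, and to order $m^2$ for fixed $D$.

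Three questions remain open. The first is the joint order of $K(m,D)$, which lies between $D^3+m^2D^2$ and $\min\{m^5D^3,m^2D^4\}$. The second is whether the dependence on $m$ disappears for pure integer models, as it does when $D=1$. The third is whether another convex approximation attains the order $D^2$ of Remark 2.
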